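# An $O(n\log n)$ Algorithm for Upgrading Trees Under Diameter and Budget Constraints

Claude

*Autonomous unpublished manuscript*

Let $T$ be a tree with $n$ vertices in which each edge $e$ may be shortened continuously, at a cost of $c(e)$ per unit. Chepoi, Noltemeier, and Vaxès showed that a cheapest way to reach a given diameter, or the least diameter attainable with a given budget, can be found in $O(n^2)$ time. We solve both problems deterministically with $O(n\log n)$ arithmetic operations and comparisons. Moreover, one run serves all diameters and budgets: after $O(n\log n)$ preprocessing, any optimal value is obtained in $O(\log n)$ time and an optimal solution in $O(n)$ time. This holds although the cost–diameter curve can have $\Theta(n^2)$ linear pieces. For computing $n^{\Omega(1)}$ values of this curve, the total running time is optimal in the algebraic computation tree model.

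**Keywords:** network upgrade; diameter; trees; medians; parametric optimization; top trees

## 1. LOWERING PROBLEMS AND THE BUDGET FUNCTION

Let $T=(V,E)$ be a tree with $n$ vertices, positive edge lengths $l(e)$, and positive unit costs $c(e)$. A *lowering* is a vector $x$ with $0\le x(e)\le l(e)$ for all $e\in E$. It costs $\sum_e c(e)x(e)$ and replaces $l$ by $l-x$. We study the two *diameter lowering problems* of Chepoi, Noltemeier, and Vaxès [5]:

PROBLEM DLP: Given $D\ge 0$, find a cheapest lowering after which the diameter is at most $D$.

PROBLEM DLP\*: Given $B\ge0$, find a lowering of cost at most $B$ that minimizes the diameter.

In the *eccentricity lowering problems* ELP and ELP\*, the diameter is replaced by the largest distance from a prescribed vertex.

The main theorem of [5] solves all four problems in $O(n^2)$ time. The variant with all-or-nothing reductions is NP-hard on trees [6], and related continuous problems appear in [10, 13]. For the eccentricity problems, known results already give a better bound. Identifying the leaves turns ELP into a time–cost trade-off problem on a series-parallel network. Its dual is a minimum-cost flow problem [8], which on such networks is solved by greedy augmentation [2], and Booth and Tarjan [4] do this in $O(n\log n)$ time. This reduction needs a fixed root. In the diameter problems, the center of the upgraded tree is unknown and depends on $D$ or $B$. For arbitrary costs, we know of no earlier subquadratic algorithm for them.

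We solve DLP and DLP\* in $O(n\log n)$ time, counting arithmetic operations and comparisons at unit cost. Within the same time, we build a structure that returns the optimal value for any $D$ or $B$ in $O(\log n)$ time. The method also covers the eccentricity problems, convex piecewise linear costs, and prescribed minimal edge lengths. Our matching lower bound concerns many values of $D$. Whether a single instance can be solved in $o(n\log n)$ time is left open.

As in [5], let $\mathcal T$ be the tree network obtained by viewing the edges as segments, and let $P(p,p')$ be the path between two of its points. A function $z:E\to\mathbb R_{\ge0}$, spread uniformly along each edge, defines distances $d_z$ on $\mathcal T$. Write $R_z(p)=\max_{v\in V}d_z(p,v)$, let $D_z$ be the diameter, and put $R_l=D_l/2$. Suppose that $d_z(a,b)=D_z$ and that $s$ is a midpoint of $P(a,b)$ for $d_z$. Then (cf. [11])

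$$R_z(p)=D_z/2+d_z(p,s)\qquad\text{for all }p\in\mathcal T. \tag{1}$$

Indeed, $s$ lies on $P(p,a)$ or on $P(p,b)$. This gives "$\ge$" and shows that every vertex is within $D_z/2$ of $s$, which gives "$\le$".

The *budget function* $\mathrm{Bud}(R)$ is the optimal cost of DLP for $D=2R$. As the value of a parametric linear program, it is convex and piecewise linear. It decreases strictly on $[0,R_l]$ and vanishes afterward. Hence DLP evaluates this function and DLP\* inverts it.

Section 2 introduces a dual problem that has no root, and Section 3 solves it greedily for all $R$. This extends the greedy principle of [2] to a moving center. The procedure also resembles the greedy growth of a subtree from a path, as in [12]. Section 4 gives the lower bounds. Section 5 implements the procedure using top trees [1] and persistence [7], and states the main theorem.

## 2. VERTEX WEIGHTINGS AND OPTIMALITY CERTIFICATES

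A *weighting* is a function $\mu:V\to\mathbb R_{\ge0}$, and $|\mu|$ denotes its total weight. The *shores* of an edge $e$ are the vertex sets of the two components of $T-e$. The *load* $y_\mu(e)$ is the smaller of their weights, and $e$ is *balanced* if the two weights are equal. A point $o$ is a *median* if every component of $\mathcal T-o$ weighs at most $|\mu|/2$.

We use the following classical properties (cf. [9]). The medians form a nonempty, closed, connected set. Every point of a balanced edge is a median. If an edge is not balanced, all medians lie in the subtree spanned by its heavier shore.

**Fact 1.** *For every $z\ge0$ and $p\in\mathcal T$, we have $\sum_v\mu(v)d_z(p,v)\ge\sum_e z(e)y_\mu(e)$. Equality holds if and only if $d_z(p,o)=0$ for some median $o$.*

**Proof.** Make $p$ a vertex by subdivision. In the left-hand side, $z(e)$ is multiplied by the weight of the shore of $e$ not containing $p$. This weight exceeds $y_\mu(e)$ exactly for the edges between $p$ and the median nearest to it. ■

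Define

$$\Phi(\mu)=\sum_{e\in E}l(e)\min\{c(e),y_\mu(e)\},$$

$$\lambda_\mu(e)=\begin{cases}l(e)&\text{if }y_\mu(e)<c(e),\\0&\text{otherwise,}\end{cases}\qquad \bar\lambda_\mu(e)=\begin{cases}l(e)&\text{if }y_\mu(e)\le c(e),\\0&\text{otherwise.}\end{cases}$$

Call $\mu$ *$R$-optimal* if $\Phi(\mu)-R|\mu|=\mathrm{Bud}(R)$. A *certificate* for $(\mu,R)$ is a pair $(z,o)$ such that

- (C1) $\lambda_\mu\le z\le\bar\lambda_\mu$;
- (C2) $o$ is a median of $\mu$;
- (C3) $d_z(o,v)\le R$ for all $v\in V$, with equality if $\mu(v)>0$.

**Lemma 1.** *For all $\mu$ and $R\ge0$, we have $\Phi(\mu)-R|\mu|\le\mathrm{Bud}(R)$. The weighting $\mu$ is $R$-optimal if and only if $(\mu,R)$ has a certificate. For every certificate $(z,o)$, the lowering $l-z$ is optimal for $D=2R$.*

**Proof.** Let $0\le z\le l$ and let $o$ be a point with $R_z(o)\le R$. By (1), such a point exists if and only if $D_z\le2R$. We have

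$$\sum_e c(e)(l(e)-z(e))\ \ge\ \Phi(\mu)-\sum_e z(e)y_\mu(e)\ \ge\ \Phi(\mu)-\sum_v\mu(v)d_z(o,v)\ \ge\ \Phi(\mu)-R|\mu|.$$

The first inequality holds edge by edge. It is tight exactly when $y_\mu(e)<c(e)$ implies $z(e)=l(e)$ and $y_\mu(e)>c(e)$ implies $z(e)=0$, which is (C1). The second inequality is Fact 1. The third is tight exactly under (C3). Thus a certificate makes all three tight, and both $\mu$ and $l-z$ are then optimal.

Conversely, if $\mu$ is $R$-optimal and $l-z$ is an optimal lowering, all three inequalities are tight. By Fact 1, we can replace $o$ by a median at distance $0$ from it, and we obtain a certificate. ■

For fixed $\mu$, the function $\mathrm{Bud}(R)-\Phi(\mu)+R|\mu|$ is convex and nonnegative. Hence the values $R$ for which $\mu$ is $R$-optimal form an interval, on which $\mathrm{Bud}$ is linear with slope $-|\mu|$. The key step is to show that this interval, if nonempty, extends down to

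$$\rho(\mu)=\min\{R_{\lambda_\mu}(p):p\text{ is a median of }\mu\}.$$

**Lemma 2.** *If $\mu$ is $R$-optimal, then $\rho(\mu)\le R$, and $\mu$ is $R'$-optimal for all $R'\in[\rho(\mu),R]$.*

**Proof.** Write $\lambda=\lambda_\mu$ and $\rho=\rho(\mu)$, and let $(z,o)$ be a certificate for $(\mu,R)$. Among the medians $p$ with $R_\lambda(p)=\rho$, let $o'$ be nearest to $o$ for $d_l$. Put $d=d_z(o,o')$. Let $X$ be the component of $\mathcal T-o'$ containing $o$, with $X=\emptyset$ if $o=o'$.

First we show that

$$d_z(o',v)\le\begin{cases}R+d&\text{if }v\in X,\\R-d&\text{if }v\notin X,\end{cases}\qquad\text{with equality if }\mu(v)>0. \tag{2}$$

For $v\notin X$ this follows from (C3), because $o'\in P(o,v)$. For $v\in X$, the bound is the triangle inequality. To get equality, let $X'$ be the component of $\mathcal T-o$ containing $o'$. The sets $\mathcal T\setminus X$ and $\mathcal T\setminus X'$ are disjoint, and each weighs at least $|\mu|/2$ because $o$ and $o'$ are medians. So a vertex $v\in X$ of positive weight lies outside $X'$. Then $o\in P(o',v)$, and (C3) gives equality.

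Next, some vertex $a\notin X$ satisfies $d_\lambda(o',a)=\rho$. Otherwise, moving $o'$ slightly toward $o$ would keep it a median without increasing $R_\lambda(o')$, contrary to its choice. Since $\lambda\le z$, (2) yields $\rho\le R-d$. In particular, $\rho\le R$.

Put $\delta(v)=R+d-\rho$ for $v\in X$ and $\delta(v)=R-d-\rho$ for $v\notin X$. Both numbers are nonnegative. Make $o'$ a vertex by subdivision, and define $z'$ through its distances from $o'$:

$$d_{z'}(o',v)=d_\lambda(o',v)+\max\{0,\ d_z(o',v)-d_\lambda(o',v)-\delta(v)\}.$$

Along a path leaving $o'$, the value $\delta$ is constant, and $d_z-d_\lambda$ grows by $z(e)-\lambda(e)\ge0$ across each edge $e$. Hence $\lambda\le z'\le z$. Moreover,

$$d_{z'}(o',v)=\max\{d_\lambda(o',v),\ d_z(o',v)-\delta(v)\}.$$

By (2), this is at most $\rho$, and it equals $\rho$ if $\mu(v)>0$.

If an edge was subdivided, merge its two parts again and slide $o'$ so that it divides the edge in the ratio of their new lengths. That edge is balanced, so $o'$ remains a median. Thus $(z',o')$ is a certificate for $(\mu,\rho)$. The intermediate values $R'$ follow by the convexity noted above. ■

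The next lemma allows the algorithm to work with weightings only.

**Lemma 3.** *Given $R$ and an $R$-optimal weighting $\mu$, a certificate can be found in $O(n)$ time.*

**Proof.** For an edge $uv$, let $S_{uv}$ be its shore containing $v$. Let $J_{uv}$ be the set of numbers $h$ for which the edges inside $S_{uv}$ admit lengths obeying (C1) such that $d_z(v,w)\le h$ for all $w\in S_{uv}$, with equality if $\mu(w)>0$. Put $J_v=\{0\}$ if $\mu(v)>0$, and $J_v=[0,\infty)$ otherwise. Then

$$J_{uv}=J_v\cap\bigcap_{vw\in E,\ w\ne u}\big(J_{vw}+[\lambda_\mu(vw),\bar\lambda_\mu(vw)]\big).$$

These sets are closed intervals, possibly empty. All of them are computed in linear time by one upward and one downward pass, using prefix and suffix intersections at each vertex.

A median vertex $v$ is the point $o$ of a certificate exactly when $R$ belongs to the analogous intersection over all neighbors of $v$. A balanced edge $uv$ contains such a point exactly when there are $h\in J_{uv}\cap[0,R]$ and $h'\in J_{vu}\cap[0,R]$ with $\lambda_\mu(uv)\le2R-h-h'\le\bar\lambda_\mu(uv)$. These tests take $O(n)$ time in total, and one succeeds by Lemma 1. Unfolding the recurrence from that vertex or edge gives $z$. ■

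## 3. AN ALGORITHM FOR TRACING THE BUDGET FUNCTION

Call a shore $S$ of $e$ *full* if $\mu(S)\ge c(e)$. Thus $\lambda_\mu(e)=0$ exactly when both shores of $e$ are full.

The algorithm starts from $\mu=0$ and only adds weight. An *event* occurs when a new shore becomes full, so there are at most $2(n-1)$ events. Between two events, we fix a longest path for $\lambda_\mu$ and an edge containing a midpoint of this path. We first balance that edge by adding weight at one end of the path, and then add weight equally at both ends.

**Algorithm 1** SWEEP$(T,l,c)$

```
μ := 0
while the diameter of T for the lengths λ_μ is positive do
    choose a diametral pair a, b for λ_μ
    choose an edge f of P(a,b) containing a midpoint s of P(a,b)
    let S_a, S_b be the shores of f containing a, b
    exchange a and b if necessary, so that μ(S_a) ≤ μ(S_b)
    if μ(S_a) < μ(S_b) then                        (one-sided push)
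        raise μ(a) until f is balanced or an event occurs
    if no event has occurred in this iteration then (two-sided push)
        raise μ(a) and μ(b) at equal rates until an event occurs
```

A two-sided push ends, because $P(a,b)$ has an edge with $\lambda_\mu(e)>0$ and both its shores gain weight. Every iteration therefore ends with an event, and there are at most $4(n-1)$ pushes.

Consider a push starting from $\mu$. Put $M=|\mu|$, $\lambda=\lambda_\mu$, and $r=D_\lambda/2$. Let $\mu_t$ be the weighting after a total weight $t$ has been added, where $0\le t\le t^*$ and $t^*>0$. We have $\lambda_{\mu_t}=\lambda$ for $t<t^*$. Let $K=\sum_{\lambda(e)=0}l(e)c(e)$. By continuity and Fact 1, for every $t\le t^*$ and every median $p$ of $\mu_t$,

$$\Phi(\mu_t)=K+\sum_e\lambda(e)y_{\mu_t}(e)=K+\sum_v\mu_t(v)d_\lambda(p,v). \tag{3}$$

During a one-sided push the median can cross many edges, and we need some notation to follow it. Let $q$ be a median vertex of $\mu$. It lies in $S_b$. Write $P(q,a)=v_0v_1\cdots v_m$ and $e_i=v_{i-1}v_i$, so that $f=e_h$ for some $h$. Let $\beta_i$ be the weight of the shore of $e_i$ containing $q$, which does not change during the push. With $\beta_0=M/2$, we have $\beta_0\le\beta_1\le\dots\le\beta_m$. Put

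$$t_i=2\beta_i-M,\qquad r_i=d_\lambda(v_i,a).$$

The edge $e_i$ is balanced at time $t_i$, so $t^*\le t_h$. Define $j\le k<h$ by

$$t_j=0<t_{j+1},\qquad t_k<t^*\le t_{k+1}. \tag{4}$$

**Proposition 1.** *Suppose that a push starts from a $\rho(\mu)$-optimal weighting $\mu$.*

*(a) If the push is two-sided, then $\rho(\mu)=r$, the weighting $\mu_{t^*}$ is $r$-optimal, and the ends of $f$ are medians of $\mu_{t^*}$.*

*(b) If the push is one-sided, then $\rho(\mu)=r_j$, the weighting $\mu_{t^*}$ is $r_k$-optimal, and $v_k$ is a median of $\mu_{t^*}$. Furthermore, for $j<i\le k$, the weighting $\mu_{t_i}$ is $R$-optimal for all $R\in[r_i,r_{i-1}]$.*

**Proof.** (a) The edge $f$ stays balanced, so $s$ and the ends of $f$ stay medians. By (1), $\rho(\mu)=r$. By (3) with $p=s$, we have $\Phi(\mu_t)=\Phi(\mu)+rt$. Hence $\Phi(\mu_t)-r|\mu_t|$ is constant.

(b) For $0\le i<h$, the vertex $v_i$ is a median of $\mu_t$ whenever $t_i\le t\le t_{i+1}$. To see this, consider the components of $\mathcal T-v_i$. The one containing $a$ weighs $M+t-\beta_{i+1}\le(M+t)/2$. If $i\ge1$, the one containing $q$ weighs $\beta_i\le(M+t)/2$. Any other component has gained no weight and lies in a component of $\mathcal T-q$, so it weighs at most $M/2$.

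By (1), $R_\lambda(v_i)=r+d_\lambda(v_i,s)=r_i$ for $i<h$. Since $\beta_{j+1}>M/2$, the path from any median of $\mu$ to $s$ passes through $v_j$. Hence $\rho(\mu)=r_j$, and $\mu_{t_j}=\mu$ is $r_j$-optimal.

Now suppose that $j\le i\le k$ and that $\mu_{t_i}$ is $r_i$-optimal. By (3) with $p=v_i$, the function $\Phi(\mu_t)$ has slope $r_i$ for $t_i\le t\le\min\{t_{i+1},t^*\}$. So $\mu_t$ is $r_i$-optimal throughout this range. For $i=k$, this proves the assertion about $\mu_{t^*}$. For $i<k$, take $t=t_{i+1}<t^*$. Then $v_{i+1}$ is a median of $\mu_t$ and $\lambda_{\mu_t}=\lambda$, so $\rho(\mu_t)\le r_{i+1}\le r_i$. By Lemma 2, $\mu_t$ is $R$-optimal on $[r_{i+1},r_i]$, and the induction continues. ■

The zero weighting is $R_l$-optimal, and $\rho(0)=R_l$. By Proposition 1 and Lemma 2, the hypothesis of Proposition 1 therefore holds at every push. The final weighting has $\rho=0$.

Put $\tau=r$ for a two-sided push and $\tau=r_k$ for a one-sided push. Each push accounts for two consecutive, possibly degenerate intervals: its *push interval* $[\tau,\rho(\mu)]$ and its *linear interval* $[\rho(\mu_{t^*}),\tau]$. Together, these $O(n)$ intervals cover $[0,R_l]$.

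On the linear interval, $\mu_{t^*}$ is optimal and $\mathrm{Bud}$ has slope $-(M+t^*)$. The push interval of a two-sided push is a single point. For a one-sided push, $\mathrm{Bud}$ has slope $-|\mu_{t_i}|=-2\beta_i$ on $[r_i,r_{i-1}]$ for $j<i\le k$. In terms of the prefix sums

$$\Lambda_i=\sum_{g\le i}\lambda(e_g),\qquad\Gamma_i=\sum_{g\le i}\lambda(e_g)\beta_g,$$

this gives

$$r_i=r_0-\Lambda_i,\qquad\mathrm{Bud}(r_i)=\mathrm{Bud}(r_j)+2(\Gamma_i-\Gamma_j)\qquad(j\le i\le k). \tag{5}$$

## 4. BREAKPOINTS AND LOWER BOUNDS

For the eccentricity problems, the event count in [5] shows that the optimal cost has $O(n)$ linear pieces. For the diameter this fails, because the center can travel back and forth along a long path. A subquadratic algorithm thus cannot visit the pieces one at a time.

**Proposition 2.** *The function $\mathrm{Bud}$ has $O(n^2)$ linear pieces. For every even $k\ge2$, there is an instance with $n=3k+2$ in which it has at least $k^2$ pieces.*

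**Proof.** Each of the $O(n)$ pushes contributes at most $n$ pieces, which gives the upper bound.

For the lower bound, put $L=k^2+2k$. Take a path $u_0u_1\cdots u_k$ whose edges have length $1$ and cost $3k^2$. At each $u_i$ with $0<i<k$, attach a leaf $w_i$ by an edge of length $L$ and cost $1$. For $1\le j\le k$, let $g_j$ be an edge of length $2k$ and cost $2kj$. Attach two further paths, called *arms*:

- at $u_0$, an edge of length $2k$ and cost $3k^2$, followed by $g_1,g_3,\dots,g_{k-1}$;
- at $u_k$, an edge of length $k$ and cost $3k^2$, followed by $g_2,g_4,\dots,g_k$.

Fix integers $1\le j\le k$ and $0\le i<k$, and a real $\xi\in[i,i+1]$. Put $R=L-k(j-1)-\xi$, so that $2k\le R\le L$. Call the arm containing $g_j$ *active*, and let $o$ be the point of $P(u_0,u_k)$ at distance $\xi$ from this arm.

Define $z$ as follows. Contract $g_1,\dots,g_{j-1}$ completely, shorten $g_j$ by $2\xi$, and shorten the edges at $w_1,\dots,w_{k-1}$ so that these leaves are at distance $R$ from $o$. The active arm now has length $L-k(j-1)-2\xi=R-\xi$. The other arm has length $L-kj=R-(k-\xi)$. So every leaf is at distance $R$ from $o$.

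Give weight $1$ to each of $w_1,\dots,w_{k-1}$, weight $2kj$ to the tip of the active arm, and weight $2kj+2i-k+1$ to the other tip. Then (C3) holds. Both shores of the $(i+1)$st edge of $P(u_0,u_k)$, counted from the active arm, weigh $2kj+i$. This gives (C2).

Load equals cost on $g_j$ and on the edges of cost $1$. On both arms the load differs from $2kj$ by less than $k$. It therefore exceeds the costs of $g_1,\dots,g_{j-1}$ and is below those of $g_{j+1},\dots,g_k$. All loads are below $3k^2$. This gives (C1).

By Lemma 1, $\mathrm{Bud}$ has slope $-2(2kj+i)$ on an interval of length $1$. These $k^2$ slopes are distinct. ■

For the running time we use Ben-Or's theorem [3]: an algebraic computation tree deciding membership in a subset of $\mathbb R^d$ with $N$ connected components has depth $\Omega(\log N)-O(d)$.

**Proposition 3.** *Fix $0<\varepsilon\le1$. In the algebraic computation tree model, evaluating $\mathrm{Bud}$ at $Q\ge n^\varepsilon$ given points requires $\Omega((n+Q)\log n)$ operations, even for stars with unit costs. In particular, query time $O(n^{1-\varepsilon})$ requires preprocessing time $\Omega(n\log n)$.*

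**Proof.** Let $n=2k+1$ and take a star with unit costs and lengths $l_1,l_1,\dots,l_k,l_k$. The two edges of length $l_i$ must together lose at least $2(l_i-R)$, and truncating all lengths at $R$ is feasible. Hence

$$\mathrm{Bud}(R)=2\sum_{i=1}^k\max\{0,l_i-R\}.$$

First fix $l_i=i$. For $R\in[0,k]$, we have $\mathrm{Bud}(R)=(k-R)(k-R+1)$ exactly when $R$ is an integer. So $Q$ evaluations and $O(n+Q)$ further operations decide whether the vector of query points belongs to $\{0,\dots,k\}^Q$. This gives the bound $\Omega(Q\log n)-O(n+Q)$.

Next put $m=\lfloor Q/2\rfloor$ and let the lengths vary in $[1,m]$. They are all integers exactly when $\mathrm{Bud}(i)+\mathrm{Bud}(i+1)=2\,\mathrm{Bud}(i+\frac12)$ for $i=1,\dots,m-1$. So at most $Q$ evaluations and $O(n+Q)$ further operations decide membership in $\{1,\dots,m\}^k$. This gives the bound $\Omega(n\log Q)-O(n+Q)$.

Averaging the two bounds proves the first assertion. Taking $Q=\lceil n^\varepsilon\rceil$ proves the second. ■

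## 5. TOP TREES AND AN $O(n\log n)$ ALGORITHM FOR THE LOWERING PROBLEMS

We now perform each push in logarithmic time, however many edges the median crosses. Full shores will be *marked*, and $\lambda(e)$ is set to $0$ once both shores of $e$ are marked. For a shore $S$ of $e$, write $c(S)=c(e)$. Four operations are needed.

- UPDATE changes one vertex weight or marks one shore.
- DIAMETER returns $D_\lambda$ and a diametral pair.
- EVENT$(a,b)$ considers the weighting $\nu$ that puts $\frac12$ on $a$ and $\frac12$ on $b$, or $1$ on $a$ if $a=b$. It returns the minimum of $(c(S)-\mu(S))/\nu(S)$ over unmarked shores with $\nu(S)>0$, and a shore attaining it. An empty minimum is $+\infty$.
- SEARCH$(q,a)$ receives a threshold for one of the nondecreasing sequences $\beta_i,\Lambda_i,\Gamma_i$ $(i\ge1)$ along $P(q,a)$, where $q\neq a$ are arbitrary vertices. It finds the first edge $e_i$ at which the threshold is reached or, if requested, exceeded. It returns $e_i$, $\lambda(e_i)$, $\beta_i$, $\Lambda_i$, $\Gamma_i$, and $d_\lambda(q,a)$.

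**Lemma 4.** *After $O(n\log n)$ preprocessing, each operation takes $O(\log n)$ time, and the structure uses $O(n)$ space. With $O(\log n)$ extra space per update, SEARCH can also be applied to any earlier state in $O(\log n)$ time.*

**Proof.** Assume $n\ge3$, subdividing an edge if necessary. A *cluster* is a subtree with at least one edge and at most two vertices incident to edges outside it. A *top tree* is a binary tree of clusters whose root is $T$ and whose leaves are the edges of $T$. Each internal cluster is the union of its two children, which share exactly one vertex. By [1, Theorem 1], a top tree of height $O(\log n)$ and size $O(n)$ can be built in $O(n\log n)$ time. We never change its shape.

The set $\partial C$ of *terminals* of a cluster $C$ consists of its vertices incident to outside edges. For a single edge, we declare both ends to be terminals. The remaining vertices form the *interior* $I(C)$. If $C$ has two terminals, the path between them is its *spine*. The record of $C$ contains:

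1. $\mu(I(C))$, and the weights of the at most three vertices interior to $C$ but to neither child;
2. a diametral pair of $C$ and a farthest vertex of $C$ from each terminal, with the corresponding $\lambda$-distances, as in [1];
3. for each $X\subseteq\partial C$, the minimum of $c(S)-\mu(S\cap I(C))$ over unmarked shores $S$ of edges of $C$ with $S\cap\partial C=X$, and a minimizer;
4. for each direction of the spine, the sums $\sum\lambda(e)$ and $\sum\lambda(e)\beta^C(e)$ over its edges, and the value $\beta^C$ of its last edge. Here $\beta^C(e)$ is the weight of the vertices of $I(C)$ in the shore behind $e$.

This record is computed in constant time from the records of the children and the weights of the newly interior vertices. Items 1 and 2 are immediate. For items 3 and 4, let $e$ be an edge of one child. The other child lies entirely in the shore of $e$ that contains the shared vertex. So, for each child and each set $X$ of its terminals, all values in item 3 change by the same known amount, and the terminals of $C$ in these shores are determined. Likewise, the spine of $C$ is the spine of one child or the concatenation of both, and $\beta^C$ differs by a known constant from the child's value on each part.

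UPDATE recomputes the ancestors of a single edge: either the edge whose shore is marked, or any edge at the vertex whose weight changes. DIAMETER reads the root record.

For EVENT and SEARCH, choose an edge at each of the given vertices. The chosen edges and the maximal clusters containing none of them partition $E$ into $O(\log n)$ clusters. Neither given vertex is interior to any of these clusters, and the weights of their terminals are stored in their ancestors. The clusters fit together at their terminals to form a tree of size $O(\log n)$. For a terminal $u$ of $C$, let $U(C,u)$ be the vertex set of the component of $T-E(C)$ containing $u$. Traversing the small tree gives every weight $\mu(U(C,u))$ and, for EVENT, every $\nu(U(C,u))$.

If $S$ is a shore of an edge of $C$ and $S\cap\partial C=X$, then $S$ is the disjoint union of $S\cap I(C)$ and the sets $U(C,u)$ with $u\in X$. Hence item 3 answers EVENT in constant time per cluster.

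For SEARCH, the path $P(q,a)$ is a concatenation of spines of clusters of the partition. On a spine entered at $u$, we have $\beta_i=\mu(U(C,u))+\beta^C(e_i)$. Item 4 therefore gives the three sequences at the end of each spine, and we find the first spine on which the threshold condition holds. We then descend in its cluster, each time entering the first child on the spine where the condition holds. The weight $\mu(U(C,u))$ and the two prefix sums are updated in constant time per level from items 1 and 4.

Finally, each update changes records on one root path only. Copying this path instead of overwriting it preserves all earlier states [7]. The shape is fixed, so a query reaches the records it needs by descending from the root of the desired state. ■

**Running the sweep.** We maintain $|\mu|$ and a median vertex $q$, which is initially arbitrary. DIAMETER gives $a$, $b$, and $r$. A SEARCH along $P(a,b)$ for $\Lambda_i\ge r$ gives $f$ and the weights of its shores.

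The length $t^*$ of a two-sided push is the value of EVENT$(a,b)$. For a one-sided push, it is the smaller of $\mu(S_b)-\mu(S_a)$ and the value of EVENT$(a,a)$. In this case, two searches along $P(q,a)$, for $\beta_i>M/2$ and for $\beta_i\ge(M+t^*)/2$, locate the indices $j$ and $k$ of (4).

Proposition 1 now supplies $\rho(\mu)$, $\tau$, and the next median vertex. Starting from $\mathrm{Bud}(R_l)=0$, we obtain $\mathrm{Bud}$ at the ends of all intervals from (5) and from the slopes on the linear intervals. After a push, we update at most two weights. We then repeat the same EVENT call and mark the shore it returns, as long as its value is $0$. Every newly full shore has just gained weight, so all of them get marked.

There are $O(n)$ pushes and $O(n)$ markings, so SWEEP takes $O(n\log n)$ time. We store the ordered list of intervals and the weight added by each push. For a one-sided push, we also store $q$, $a$, $\Lambda_j$, $\Gamma_j$, and the state preceding it.

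**Answering queries.** If $R\ge R_l$ or $B=0$, then $x=0$ is optimal. If $B\ge\mathrm{Bud}(0)$, then $x=l$ is optimal. Otherwise, binary search finds the interval containing $R$, or the interval on which $\mathrm{Bud}$ takes the value $B$. At an endpoint, or on a linear interval, the answer is immediate. Inside a push interval, we search the stored state for the first $i$ with

$$\Lambda_i\ge\Lambda_j+r_j-R\qquad\text{or}\qquad\Gamma_i\ge\Gamma_j+\tfrac12\big(B-\mathrm{Bud}(r_j)\big),$$

respectively. By (5), $j<i\le k$, and the required point lies on the piece

$$\mathrm{Bud}(R)=\mathrm{Bud}(r_i)-2\beta_i(R-r_i),\qquad r_i\le R\le r_{i-1}.$$

This takes $O(\log n)$ time. Section 3 also identifies an $R$-optimal weighting, which we rebuild in $O(n)$ time by adding up the recorded pushes. Lemmas 3 and 1 turn it into an optimal lowering.

If only one value of $D$ or $B$ is of interest, we test each interval when it is generated, before updating the structure. Earlier states are then unnecessary, and the space is $O(n)$.

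**Eccentricity.** Glue two copies of $T$ at the prescribed vertex. A lowering of $T$ with eccentricity at most $R$, applied to both copies, gives diameter at most $2R$ at twice the cost. Conversely, suppose that lowerings $x'$ and $x''$ of the two copies give diameter at most $2R$. The path joining the two copies of each vertex shows that $(x'+x'')/2$ gives eccentricity at most $R$ in $T$, at half the cost. Thus ELP and ELP\* reduce to DLP and DLP\*.

**Convex costs and minimal lengths.** Suppose that each edge has a prescribed minimal length, and that the cost of shortening it is a nondecreasing, convex, piecewise linear function vanishing at $0$. Replace the edge by a path with one edge per piece, whose unit cost is the slope of that piece. Contract the pieces of slope $0$ at once. If the minimal length is positive, add an edge of that length and of cost $+\infty$, meaning that it cannot be shortened. By convexity, the new instance is equivalent.

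On an edge of infinite cost we have $z=\lambda_\mu=\bar\lambda_\mu=l$, and its shores never become full. Lemmas 1–4 and Proposition 1 hold with the same proofs, with $\mathrm{Bud}(R)=+\infty$ for infeasible $R$. The only change is that the last two-sided push may never end. Then $\mu_t$ is $r$-optimal for all $t$, so $\Phi(\mu_t)-R|\mu_t|\to\infty$ for every $R<r$. By Lemma 1, $2r$ is the least attainable diameter, and the sweep stops there.

We have proved the following result. By Proposition 3, its total time $O((n+Q)\log n)$ for $Q\ge n^\varepsilon$ optimal values of DLP is best possible for algebraic computation trees.

**Theorem.** *Let $T$ be a tree with $n$ vertices and with positive edge lengths and unit costs. Count arithmetic operations and comparisons at unit cost.*

*(i) Each of DLP, DLP\*, ELP, and ELP\* can be solved deterministically in $O(n\log n)$ time and $O(n)$ space, for arbitrary values $c(e)>0$.*

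*(ii) After preprocessing in $O(n\log n)$ time and space, the optimal value for any diameter bound or budget can be found in $O(\log n)$ time, and an optimal lowering in $O(n)$ time. The same holds for the eccentricity of a vertex fixed in advance.*

*(iii) Both statements extend to prescribed minimal lengths and to nondecreasing convex piecewise linear costs vanishing at $0$, with $n$ replaced by the number of vertices plus the total number of pieces.*
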